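# HORIZON-UNIFORM A POSTERIORI BOUNDS FOR NONCONVEX FITZHUGH–NAGUMO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive a posteriori error bounds for box-constrained distributed control of the FitzHugh–Nagumo system in one or two space dimensions, without assuming a convex reduced objective. Convexity is replaced by two tests on the computed solution: a Riccati inequality involving the adjoint, and a damping estimate involving the inactive control set. If both hold and a time-weighted residual lies below an explicit threshold, the problem has a unique global minimizer. The errors in the states, adjoints and control are then bounded by residuals whose influence decays exponentially in time. The constants are explicit and depend on the horizon only through the test parameters and supremum-norm bounds. A local lower bound holds for the exact residual norms. Examples show that the damping factor cannot be removed and that the resulting adjoint threshold is asymptotically sharp for small regularization.

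**Keywords.** FitzHugh–Nagumo system, nonconvex optimal control, a posteriori estimate, global optimality, long time horizon.

**2020 Mathematics Subject Classification.** Primary 65M15; Secondary 49K20, 49K40, 49M25.

## 1. Introduction

The FitzHugh–Nagumo system couples a diffusing excitation variable $y$ to a local recovery variable $z$. Its reaction term is decreasing on an intermediate range, so perturbations can be strongly amplified. This makes error control difficult on long time intervals.

We work with the system

$$
\begin{cases}
y_t-D\Delta y+f(y)+z=F+u,\qquad z_t+bz-\varepsilon y=0&\text{in }Q=\Omega\times(0,T),\\
y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\quad z(0)=z_0,
\end{cases}\tag{1.1}
$$

where $f(y)=y(y-a)(y-1)$, $0<a<1$ and $D,b,\varepsilon>0$. For $\alpha>0$ and finite $u_a<u_b$, the problem is to minimize

$$
j(u)=\tfrac12\|y(u)-y_d\|_Q^2+\tfrac12\|z(u)-z_d\|_Q^2+\tfrac\alpha2\|u\|_Q^2\tag{1.2}
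$$

over $\mathcal U_{\rm ad}=\{u\in L^2(Q):u_a\le u\le u_b\}$.

Phuong [11, Theorem 7.3] bounded the errors in all five variables of the optimality system by computable residuals, under the strong-convexity condition

$$
\alpha>M_2B_pT\mathrm e^{cT}.\tag{1.3}
$$

Here $M_2$ bounds $|f''|$ on the range of the states, $B_p$ is an a priori bound for the adjoint, and $c>1$. For fixed $\alpha$ this condition fails on long horizons. The reliability constants also grow exponentially in $T$, and efficiency is left open.

Other a posteriori results for nonconvex control problems are mostly local. Kammann, Tröltzsch and Volkwein [9] and Allendes et al. [2] work near a local minimizer satisfying a second-order condition. Rösch and Wachsmuth [15] and Zheng and Mei [16] verify such conditions from numerical solutions of elliptic and ODE problems, respectively. Second-order theory for FitzHugh–Nagumo control is developed in [5].

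Two further lines of work are closest to ours. Ahmad Ali, Deckelnick and Hinze [1] showed that an exact stationary point of a semilinear elliptic problem, or of its discretization, is globally optimal when its adjoint is below an explicit threshold. A parabolic adaptation appears in [6]. Grüne, Schaller and Schiela [7] proved horizon-uniform, exponentially weighted sensitivity estimates for semilinear parabolic extremal equations. Their estimates are local and do not include control constraints. Related results for local stationary branches in discrete time are given in [3, 8]. Pighin proved horizon-uniform uniqueness for small data [12] and gave elliptic examples of nonuniqueness [13].

To our knowledge, no earlier estimate certifies the global minimizer of a nonconvex parabolic problem from one inexact solution with horizon-uniform constants. We obtain the following results.

- Under the tests (T1) and (T2) of Section 3 and an explicit residual threshold, the global minimizer is unique and all five errors obey bounds localized in time (Theorem 6.1). Active constraints are allowed.
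- The exact residual norms are locally efficient in space and time, for an error norm that includes time derivatives (Theorem 6.2).
- Test (T1) follows from (1.3) when the reconstruction obeys the a priori bounds of [11]. On its own it gives a control bound with no residual threshold, though with a constant exponential in $T$ (Theorem 4.3).
- For targets close to a trajectory generated by a regular interior control, the tests hold for all sufficiently small $\alpha$, uniformly in $T$. They also hold in examples where $j$ is provably nonconvex (Section 7).

Several ideas are borrowed. Absorbing the Taylor remainder by the monotone part of the reaction comes from [1]. Pairing state and adjoint errors, and using exponential weights, are standard in long-time control [7, 14]. Principal eigenvalues and continuation arguments were used for Allen–Cahn error estimates in [4, 10]. Here we continue global minimizers in the length of the horizon. This avoids any assumption that the unknown minimizer is close to the computed solution.

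The tests are sufficient conditions and do not cover every problem. The constants are not optimized and are not uniform as $D$, $b$ or $\varepsilon$ tends to zero. No numerical experiments are reported.

Section 2 collects properties of the state system. Section 3 introduces the tests and the estimator. Sections 4 and 5 prove the global and the localized inequalities, which are combined in Section 6. Section 7 examines the hypotheses, and Section 8 concludes.

## 2. The state system and the cubic reaction

Let $\Omega$ be a bounded interval or a bounded Lipschitz polygon in $\mathbb R^2$. Put $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $W=L^2(0,T;V)\cap H^1(0,T;V^*)$. The norms of $H$ and $L^2(Q)$ are $\|\cdot\|$ and $\|\cdot\|_Q$. The data $F,y_d,z_d,y_0,z_0$ are bounded, and $\Pi$ is the projection onto $[u_a,u_b]$. Set

$$
m=\frac{1+a}3,\qquad \kappa=\frac{1-a+a^2}3,\qquad c=2\kappa+1,\qquad\theta=\max\{1,\varepsilon^{-1/2}\}.
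$$

We use three facts from [11].

**(F1)** Each admissible control has a unique bounded state $(y,z)\in W\times H^1(0,T;H)$, with $|y|\le M$ and $|z|\le Z_*$. These bounds depend only on $a$, $\varepsilon/b$, the box, and the supremum norms of $F,y_0,z_0$ [11, Theorem 2.1].

**(F2)** If admissible controls converge weakly in $L^2(Q)$, their states converge in $L^2(Q)$ to the state of the limit [11, proof of Theorem 3.1].

**(F3)** Let $A\in L^\infty(Q)$ with $A\ge-\kappa$. The linear system $-r_t-D\Delta r+Ar-\varepsilon s=g_1$, $-s_t+bs+r=g_2$ with zero terminal values has a unique solution. Its norm in $C([0,T];H\times H)$ is bounded by a constant, independent of $A$, times the norm of $(g_1,g_2)$ in $L^2(0,T;V^*\times H)$ [11, Lemmas 2.2 and 3.2].

The bound $M$ may be enlarged when needed. We write $K=3(M+m)$, so that $M_2=2K$ in (1.3).

**Lemma 2.1.** *For $y_1,y_2\in[-M,M]$, put $e=y_2-y_1$, $X_i=y_i-m$ and*

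$$
S=X_1^2+X_1X_2+X_2^2,\qquad N(y_1,y_2)=f(y_2)-f(y_1)-f'(y_1)e.
$$

*Then $f(y_2)-f(y_1)=(S-\kappa)e$ and $|f'(y_2)-f'(y_1)|\le2K|e|$. Moreover,*

$$
|N(y_1,y_2)|,\ |N(y_2,y_1)|\le n:=\min\{2\sqrt S,K\}\,e^2.\tag{2.1}
$$

*Proof.* We have $f(y)=(y-m)^3-\kappa(y-m)+f(m)$. This gives the first two statements and $N(y_1,y_2)=(2X_1+X_2)e^2$. Now use $4S-(2X_1+X_2)^2=3X_2^2\ge0$, $|2X_1+X_2|\le K$, and symmetry. □

Suppose that $y_1,y_2\in W$ take values in $[-M,M]$, and that $e=y_2-y_1$ and $d\in H^1(0,T;H)$ satisfy

$$
e_t-D\Delta e+f(y_2)-f(y_1)+d=w+R_1,\qquad d_t+bd-\varepsilon e=R_2.\tag{2.2}
$$

Put $E=\|e\|^2+\varepsilon^{-1}\|d\|^2$. Testing with $e$ and $d/\varepsilon$ gives

$$
\tfrac12E'+D\|\nabla e\|^2+\tfrac b\varepsilon\|d\|^2+\int_\Omega Se^2=\kappa\|e\|^2+(w,e)+\langle R_1,e\rangle+\varepsilon^{-1}(R_2,d).\tag{2.3}
$$

For two exact states, this implies $\sup E\le2\mathrm e^{2\kappa T}\|w\|_Q\|e\|_Q$. Hence the convergence in (F2) holds in $C([0,T];H\times H)$.

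We also need Ladyzhenskaya's inequality in the form

$$
\|v\|_{L^4}^4\le\tfrac12\|v\|^2\big(\|v\|^2+\|\nabla v\|^2\big),\qquad v\in V.\tag{2.4}
$$

It follows by extending $v$ by zero and using $v^2\le\int|v\,\partial_iv|\,\mathrm dx_i$ in each coordinate direction.

## 3. Reconstructions and two computable tests

A *reconstruction* consists of $U\in\mathcal U_{\rm ad}$ and bounded functions $Y,P\in W$ and $Z,Q_h\in H^1(0,T;H)$ with

$$
|Y|\le M,\qquad P(T)=Q_h(T)=0.
$$

The finite-element reconstructions of [11, Section 5] qualify, after enlarging $M$ if necessary. No discrete equation is assumed. Put $\hat U=\Pi(-P/\alpha)$ and define

$$
\begin{aligned}
R_y&=F+\hat U-Y_t+D\Delta Y-f(Y)-Z,& R_z&=\varepsilon Y-Z_t-bZ,\\
R_p&=Y-y_d+P_t+D\Delta P-f'(Y)P+\varepsilon Q_h,& R_q&=Z-z_d+(Q_h)_t-bQ_h-P.
\end{aligned}\tag{3.1}
$$

The residuals $R_y$ and $R_p$ take values in $V^*$.

### 3.1. The tests

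**(T1)** There are $\sigma\in(0,1)$, $\omega_0\in(0,1]$ and a Lipschitz function $\omega:[0,T]\to[\omega_0,\omega_1]$ with $\omega'\le2b\omega$ such that, for almost every $t$ and all $v\in V$,

$$
\int_\Omega\Big(\omega'+2\kappa\omega+\frac{\omega^2}{(1-\sigma)\alpha}+2g\Big)v^2\le(1-\sigma)\big(\|v\|^2+2\omega D\|\nabla v\|^2\big),\tag{3.2}
$$

where $g=\min\{P^2/\omega,\,K|P|\}$.

**(T2)** There are $\delta>0$, $k\ge0$, $\gamma\in(0,1]$ and a bounded measurable function $\Lambda\le b$ on $(0,T)$ such that, for almost every $t$ and all $v\in V$,

$$
(1-\gamma)D\|\nabla v\|^2+\int_\Omega\big(f'(Y)+k\mathbf 1_{I(t)}\big)v^2\ge\Lambda(t)\|v\|^2,\tag{3.3}
$$

where $I(t)=\{x:u_a+\delta\le\hat U(x,t)\le u_b-\delta\}$. The associated amplification factor is

$$
\Gamma=\sup_{0\le t_1\le t_2\le T}\exp\Big(2\int_{t_1}^{t_2}(\gamma-\Lambda)\,\mathrm dt\Big).
$$

Both tests are eigenvalue bounds with known potentials, and pointwise inequalities suffice for them. Test (T2) always holds with $k=0$ and $\Lambda=-\kappa$, so it affects only the size of the constants.

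**Proposition 3.1.**

(i) *Test (T1) holds with constant $\omega=\omega_*$, and with $\sigma$ depending only on $a,\alpha,\|P\|_\infty$, if*

$$
\|P\|_\infty<p_*(\alpha):=\Big(\frac{\omega_*(1-\kappa\omega_*)}3\Big)^{1/2},\qquad\omega_*=\frac1{2\kappa+\sqrt{4\kappa^2+3/\alpha}}.\tag{3.4}
$$

(ii) *Test (T1) holds if (1.3) holds and $|P|\le B_p$.*

(iii) *Let $0<\gamma\le\min\{1,b/2\}$ and $k=\kappa+2\gamma$. Call $t$ exceptional if $f'(Y)<2\gamma$ on a subset of $\Omega\setminus I(t)$ of positive measure. Suppose that, in every interval $J$, the exceptional times have measure at most $T_0+\gamma|J|/k$. Then (T2) holds with $\Gamma\le\mathrm e^{2kT_0}$.*

*Proof.* (i) The number $\omega_*$ solves $3\omega_*^2/\alpha=1-4\kappa\omega_*$. Therefore $2\kappa\omega_*+\omega_*^2/\alpha+2p_*^2/\omega_*=1$. The strict inequality in (3.4) leaves room for a positive $\sigma$.

(ii) Take

$$
\omega(t)=\omega_T\mathrm e^{c(T-t)}+2KB_p\,\frac{\mathrm e^{c(T-t)}-1}{c}.
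$$

By (1.3), we have $\omega\le(1-\sigma)\alpha$ when $\sigma,\omega_T>0$ are small. Since $\omega'=-c\omega-2KB_p$ and $g\le KB_p$, the coefficient on the left of (3.2) is nonpositive.

(iii) Take $\Lambda=-\kappa$ at exceptional times and $\Lambda=2\gamma$ otherwise. Then $\int_J(\gamma-\Lambda)\le kT_0$. □

The threshold $p_*(\alpha)$ involves neither $T$ nor the data, and $p_*(\alpha)\sim3^{-3/4}\alpha^{1/4}$ as $\alpha\to0$. Where the constraints are inactive, $|P|=\alpha|\hat U|$. For $a=1/4$ and $\alpha=10^{-2}$, condition (3.4) therefore admits inactive controls of size up to $13.5$, on any horizon.

### 3.2. The estimator

Let $\|v\|_\omega^2=\|v\|^2+\omega_0D\|\nabla v\|^2$, with dual norm $\|\cdot\|_*$. By (2.4),

$$
\|v\|_{L^4}^2\le L\|v\|\,\|v\|_\omega,\qquad L^2=\tfrac12\max\{1,(\omega_0D)^{-1}\}.\tag{3.5}
$$

Define

$$
\begin{aligned}
\eta(t)^2&=\|R_y\|_*^2+\varepsilon^{-1}\|R_z\|^2+\|R_p\|_*^2+\varepsilon\|R_q\|^2,\\
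E_0&=\|y_0-Y(0)\|^2+\varepsilon^{-1}\|z_0-Z(0)\|^2.
\end{aligned}
$$

For a time weight $\chi$, put

$$
\mathcal E_\chi^2=\chi(0)E_0+\int_0^T\chi\eta^2\,\mathrm dt.\tag{3.6}
$$

The dual norms have computable majorants, as in [11, Proposition 5.1]. If $R=g_0+D\Delta V_0$ with $g_0\in H$ and $V_0\in V$, then every $\zeta\in H(\operatorname{div};\Omega)$ gives

$$
\|R\|_*^2\le\|g_0+\operatorname{div}\zeta\|^2+(\omega_0D)^{-1}\|\zeta-D\nabla V_0\|^2.
$$

Such majorants may replace the dual norms in all upper bounds below.

## 4. Global optimality from the Riccati inequality

For $0\le\tau\le T$, consider the truncated objective

$$
j_\tau(u)=\tfrac12\int_0^\tau\big(\|y-y_d\|^2+\|z-z_d\|^2+\alpha\|u\|^2\big)\mathrm dt+(P(\tau),y(\tau))+(Q_h(\tau),z(\tau)).
$$

Thus $j_T=j$. By Section 2, each $j_\tau$ attains its minimum on $\mathcal U_{\rm ad}$. Its adjoint equations on $(0,\tau)$ are

$$
-p_t-D\Delta p+f'(y)p-\varepsilon q=y-y_d,\qquad-q_t+bq+p=z-z_d,\tag{4.1}
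$$

with $p(\tau)=P(\tau)$ and $q(\tau)=Q_h(\tau)$.

Let $u,\tilde u$ be admissible, and put $(e,d,w)=(\tilde y-y,\tilde z-z,\tilde u-u)$. Let $(p,q)\in W\times H^1(0,T;H)$ be any pair with these values at $\tau$. Denote by $\tilde R_p,\tilde R_q$ its residuals in (4.1), taken as right side minus left side. Expanding the squares and integrating by parts yields

$$
\begin{aligned}
j_\tau(\tilde u)-j_\tau(u)=\int_0^\tau\Big[&\tfrac12\big(\|e\|^2+\|d\|^2+\alpha\|w\|^2\big)+(\alpha u+p,w)\\
&-(p,N(y,\tilde y))+\langle\tilde R_p,e\rangle+(\tilde R_q,d)\Big]\mathrm dt.
\end{aligned}\tag{4.2}
$$

The boundary terms at $\tau$ cancel the terminal cost. For the exact adjoint, every term except $(\alpha u+p,w)$ is $O(\|w\|_Q^2)$, by (2.1), (2.3) and (3.5). Hence every minimizer of $j_\tau$ satisfies

$$
u=\Pi(-p/\alpha)\quad\text{on }\Omega\times(0,\tau).\tag{4.3}
$$

From now on, write

$$
\mathcal D_s=\|e\|_\omega^2+\|d\|^2+\alpha\|w\|^2,
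$$

and note that $E\le\theta^2\mathcal D_s$.

**Lemma 4.1.** *Under (T1), every solution of (2.2) satisfies*

$$
(\omega E)'+\sigma\mathcal D_s+2\int_\Omega|P|n\le\|e\|^2+\|d\|^2+\alpha\|w\|^2+2\omega\big(\langle R_1,e\rangle+\varepsilon^{-1}(R_2,d)\big).\tag{4.4}
$$

*Proof.* Denote the last term by $\mathcal R$. Multiply (2.3) by $2\omega$ and use $\omega'\le2b\omega$ to obtain

$$
(\omega E)'+2\omega D\|\nabla e\|^2+2\omega\int_\Omega Se^2\le(\omega'+2\kappa\omega)\|e\|^2+2\omega(w,e)+\mathcal R.
$$

Young's inequality gives

$$
|P|n\le(\omega S+g)e^2,\qquad2\omega(w,e)\le(1-\sigma)\alpha\|w\|^2+\frac{\omega^2}{(1-\sigma)\alpha}\|e\|^2.
$$

Applying (3.2) with $v=e$, we find

$$
(\omega E)'+2\sigma\omega D\|\nabla e\|^2+2\int_\Omega|P|n\le(1-\sigma)\big(\|e\|^2+\alpha\|w\|^2\big)+\mathcal R.
$$

This implies (4.4), because $\omega\ge\omega_0$ and $\sigma<1$. □

**Lemma 4.2.** *Assume (T1). In the setting of (4.2), suppose that (4.3) holds. Then*

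$$
2\big(j_\tau(\tilde u)-j_\tau(u)\big)\ge\int_0^\tau\Big[\big(\sigma-2KL\|p-P\|\big)\mathcal D_s+2\langle\tilde R_p,e\rangle+2(\tilde R_q,d)\Big]\mathrm dt.\tag{4.5}
$$

*Proof.* The projection formula gives $(\alpha u+p,w)\ge0$. By (2.1) and (3.5),

$$
|(p,N(y,\tilde y))|\le\int_\Omega|P|n+KL\|p-P\|\,\mathcal D_s.
$$

Integrate (4.4) with $R_1=R_2=0$ and $E(0)=0$, discard $\omega(\tau)E(\tau)\ge0$, and insert the result into (4.2). □

**Theorem 4.3.** *Assume (T1), and let $\mathcal E_1$ be (3.6) with $\chi\equiv1$. Every global minimizer $\bar u$ of (1.2) satisfies*

$$
\|\bar u-\hat U\|_Q\le\frac2{\sigma\sqrt\alpha}\Big[\theta+\big(1+2K\|P\|_\infty+\sqrt\varepsilon\big)\sqrt{T\mathrm e^{cT}}\Big]\mathcal E_1.\tag{4.6}
$$

*Proof.* Let $(\hat y,\hat z)$ be the state of $\hat U$. For its difference from $(Y,Z)$, identity (2.3) gives $E'\le cE+\eta^2$. Hence

$$
\|\hat y-Y\|_Q^2+\varepsilon^{-1}\|\hat z-Z\|_Q^2\le T\mathrm e^{cT}\mathcal E_1^2.
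$$

Apply Lemma 4.2 with $\tau=T$, $u=\hat U$, $\tilde u=\bar u$ and $(p,q)=(P,Q_h)$. The residuals are

$$
\tilde R_p=R_p+\hat y-Y-(f'(\hat y)-f'(Y))P,\qquad\tilde R_q=R_q+\hat z-Z.
$$

The left side of (4.5) is nonpositive, so

$$
\sigma\Big(\int_0^T\mathcal D_s\Big)^{1/2}\le2\Big(\int_0^T\|\tilde R_p\|_*^2+\|\tilde R_q\|^2\Big)^{1/2}.
$$

The triangle inequality and Lemma 2.1 give (4.6). □

**Remark 4.4.** The state and adjoint bounds (7.7)–(7.8) of [11] use (1.3) only through the control bound. They therefore hold at the control $\hat U$ under (T1), with the right side of (4.6) as control majorant. The next two sections remove the factor $\mathrm e^{cT}$ and establish uniqueness.

## 5. A localized estimate for the optimality system

Assume (T1) and (T2). Choose $0<\rho\le\sigma/(4KL)$ and define

$$
\begin{aligned}
B^2&=\big(1+2K\|P\|_\infty+2KL\rho\big)^2+k^2\Big(\sqrt\alpha+\frac{L\rho}{\delta\sqrt\alpha}\Big)^2+\varepsilon,\\
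\nu&=\frac{\sigma\gamma}{8\Gamma B^2},\qquad C=1+\frac1{2\nu\gamma}+\frac{\theta^2(1+2\omega_1)^2}\sigma,\\
\frac1\beta&=2\theta\sqrt{\frac2{\sigma\nu\gamma}}+\frac{8\omega_1\theta^2}\sigma+\frac4\gamma,\qquad C'=1+\frac{8C}\sigma\big(2\kappa+\alpha^{-1/2}+2\theta^2\big).
\end{aligned}\tag{5.1}
$$

For $t_0\in[0,T]$, let $\chi_{t_0}(t)=\mathrm e^{-\beta|t-t_0|}$ and $\mathcal E(t_0)=\mathcal E_{\chi_{t_0}}$.

In this section, $(y,z,u,p,q)$ solves (1.1), (4.1) and (4.3) on $(0,\tau)$. Its errors are

$$
e=y-Y,\quad d=z-Z,\quad w=u-\hat U,\quad r=p-P,\quad s=q-Q_h.
$$

The triple $(e,d,w)$ satisfies (2.2) with $(R_1,R_2)=(R_y,R_z)$. The adjoint errors vanish at $\tau$ and satisfy

$$
\begin{aligned}
-r_t-D\Delta r+f'(y)r-\varepsilon s&=e-(f'(y)-f'(Y))P+R_p,\\
-s_t+bs+r&=d+R_q.
\end{aligned}\tag{5.2}
$$

Put $G=\|r\|^2+\varepsilon\|s\|^2$ and $\mathcal D_a=\|r\|_\omega^2+\varepsilon\|s\|^2$. Throughout this section we assume

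$$
\max_{0\le t\le\tau}\|r(t)\|\le\rho.\tag{5.3}
$$

This assumption is removed in Section 6.

### 5.1. Damping of the adjoint error

Let $\Psi(t)=\int_0^t(\gamma-\Lambda)$ and $\varphi(t)=\exp\big(2\Psi(t)-2\min_{[0,t]}\Psi\big)$. This function is Lipschitz, with

$$
\varphi(0)=1,\qquad1\le\varphi\le\Gamma,\qquad\varphi'\ge2(\gamma-\Lambda)\varphi.
$$

**Lemma 5.1.** *Almost everywhere on $(0,\tau)$,*

$$
-\nu(\varphi G)'+\nu\gamma\varphi\mathcal D_a\le\tfrac\sigma4\mathcal D_s+\eta^2.\tag{5.4}
$$

*Proof.* Test (5.2) with $r$ and $\varepsilon s$. The coupling terms cancel. Using $f'(y)\ge f'(Y)-2K|e|$, (3.3) and $\Lambda\le b$, we obtain

$$
\begin{aligned}
-\tfrac12G'+\gamma D\|\nabla r\|^2+\Lambda G\le{}&k\int_{I(t)}r^2+2K\int_\Omega|e|r^2\\
&+(1+2K\|P\|_\infty)\|e\|\|r\|+\varepsilon\|d\|\|s\|+\eta\sqrt{\mathcal D_a}.
\end{aligned}
$$

On $I(t)$ we have $\hat U=-P/\alpha$, and thus $u=\Pi(\hat U-r/\alpha)$. At each point of this set, either $r=-\alpha w$ or $|w|\ge\delta$. Consequently,

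$$
\mathbf 1_{I(t)}r^2\le\alpha|w||r|+\delta^{-1}|w|r^2.
$$

By (3.5) and (5.3),

$$
\int_{I(t)}r^2\le\Big(\alpha+\frac{L\rho}\delta\Big)\|w\|\|r\|_\omega,\qquad\int_\Omega|e|r^2\le L\rho\|e\|\|r\|_\omega.
$$

The right side of the first inequality is therefore at most $(B\sqrt{\mathcal D_s}+\eta)\sqrt{\mathcal D_a}$. Multiply by $2\varphi$ and use the lower bound for $\varphi'$. Since $\mathcal D_a\le G+D\|\nabla r\|^2$,

$$
\begin{aligned}
-(\varphi G)'+2\gamma\varphi\mathcal D_a&\le2\varphi\big(B\sqrt{\mathcal D_s}+\eta\big)\sqrt{\mathcal D_a}\\
&\le\gamma\varphi\mathcal D_a+\frac{2\Gamma}\gamma\big(B^2\mathcal D_s+\eta^2\big).
\end{aligned}
$$

Multiplication by $\nu$ gives (5.4). □

### 5.2. A coupled differential inequality

Define

$$
\mathcal H=(e,r)+(d,s)+\omega E-\nu\varphi G,\qquad\mathcal D=\tfrac\sigma4\mathcal D_s+\tfrac{\nu\gamma}2\varphi\mathcal D_a.
$$

**Lemma 5.2.** *We have $\mathcal H(\tau)\ge0$ and $\mathcal H(0)\le CE_0$. Almost everywhere on $(0,\tau)$,*

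$$
\mathcal H'+\mathcal D\le C\eta^2,\qquad|\mathcal H|\le\frac{\mathcal D}{2\beta}.\tag{5.5}
$$

*Proof.* The error equations give

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\big[(e,r)+(d,s)\big]={}&-\|e\|^2-\|d\|^2+(w,r)+\int_\Omega\big[pN(y,Y)+PN(Y,y)\big]\\
&+\langle R_y,r\rangle+(R_z,s)-\langle R_p,e\rangle-(R_q,d).
\end{aligned}
$$

Because $\Pi$ is a projection, $(w,r)\le-\alpha\|w\|^2$. By (2.1), (3.5) and (5.3), the integral is at most

$$
2\int_\Omega|P|n+KL\rho\,\mathcal D_s\le2\int_\Omega|P|n+\tfrac\sigma4\mathcal D_s.
$$

Add (4.4) and estimate the residual terms by the Cauchy–Schwarz inequality. This yields

$$
\frac{\mathrm d}{\mathrm dt}\big[(e,r)+(d,s)+\omega E\big]+\tfrac{3\sigma}4\mathcal D_s\le\eta\sqrt{\mathcal D_a}+\theta(1+2\omega_1)\eta\sqrt{\mathcal D_s}.
$$

By Young's inequality, the right side is at most $\mathcal D+(C-1)\eta^2$. Adding (5.4) proves the first part of (5.5).

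The second part follows from the definition of $\beta$ and the bounds

$$
|(e,r)+(d,s)|\le\sqrt{EG}\le\theta\sqrt{\frac2{\sigma\nu\gamma}}\,\mathcal D,\qquad\omega E\le\frac{4\omega_1\theta^2}\sigma\mathcal D,\qquad\nu\varphi G\le\frac2\gamma\mathcal D.
$$

Finally, $\mathcal H(\tau)=\omega(\tau)E(\tau)\ge0$, and

$$
\mathcal H(0)\le\sqrt{E_0G(0)}-\nu G(0)+\omega_1E_0\le\Big(\frac1{4\nu}+\omega_1\Big)E_0\le CE_0.\qquad\square
$$

**Proposition 5.3.** *Under (5.3), for $t_0\in[0,\tau]$ and for both $\chi=\chi_{t_0}$ and $\chi\equiv1$,*

$$
\int_0^\tau\chi\big(\sigma\mathcal D_s+2\nu\gamma\mathcal D_a\big)\mathrm dt\le8C\mathcal E_\chi^2.\tag{5.6}
$$

*Moreover,*

$$
G(t_0)\le\frac{3C}\nu\mathcal E(t_0)^2,\qquad E(t_0)\le C'\mathcal E(t_0)^2.\tag{5.7}
$$

*Proof.* Since $|\chi'|\le\beta\chi$, Lemma 5.2 gives $(\chi\mathcal H)'+\frac12\chi\mathcal D\le C\chi\eta^2$. Integration and the endpoint bounds prove (5.6).

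Now take $\chi=\chi_{t_0}$. From (5.4), $\beta\le\gamma$ and $G\le\mathcal D_a$, we obtain

$$
-\nu(\chi\varphi G)'\le\chi\big(\tfrac\sigma4\mathcal D_s+\eta^2\big).
$$

Integrating over $(t_0,\tau)$ and using (5.6) gives $\nu G(t_0)\le(2C+1)\mathcal E(t_0)^2\le3C\mathcal E(t_0)^2$.

Identity (2.3) gives $E'\le(2\kappa+\alpha^{-1/2}+\theta^2)\mathcal D_s+\eta^2$. As $\beta\le1$, it follows that

$$
(\chi E)'\le\chi\big[(2\kappa+\alpha^{-1/2}+2\theta^2)\mathcal D_s+\eta^2\big].
$$

Integrate over $(0,t_0)$ and use (5.6) once more. □

## 6. Reliability and efficiency

**Theorem 6.1.** *Let a reconstruction satisfy (T1) and (T2). Choose $0<\rho\le\sigma/(4KL)$, define the constants by (5.1), and suppose that*

$$
3C\,\mathcal E(t)^2<\nu\rho^2\qquad\text{for all }t\in[0,T].\tag{6.1}
$$

*Then (1.2) has exactly one global minimizer $\bar u$, and*

$$
j(u)\ge j(\bar u)+\frac{\sigma\alpha}4\|u-\bar u\|_Q^2\qquad(u\in\mathcal U_{\rm ad}).\tag{6.2}
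$$

*Let $\bar y,\bar z,\bar p,\bar q$ be its states and adjoints. For $\chi\equiv1$ and for every $\chi=\chi_{t_0}$,*

$$
\int_0^T\chi\big(\|\bar y-Y\|_\omega^2+\|\bar z-Z\|^2+\alpha\|\bar u-\hat U\|^2\big)\mathrm dt\le\frac{8C}\sigma\mathcal E_\chi^2,\tag{6.3}
$$

$$
\int_0^T\chi\big(\|\bar p-P\|_\omega^2+\varepsilon\|\bar q-Q_h\|^2\big)\mathrm dt\le\frac{4C}{\nu\gamma}\mathcal E_\chi^2.\tag{6.4}
$$

*At every time $t\in[0,T]$,*

$$
\begin{aligned}
\|(\bar y-Y)(t)\|^2+\varepsilon^{-1}\|(\bar z-Z)(t)\|^2&\le C'\mathcal E(t)^2,\\
\|(\bar p-P)(t)\|^2+\varepsilon\|(\bar q-Q_h)(t)\|^2&\le3C\nu^{-1}\mathcal E(t)^2.
\end{aligned}\tag{6.5}
$$

*The constants depend only on $a,b,\varepsilon,D,\alpha,M,\|P\|_\infty,\rho$ and the test parameters $\sigma,\omega_0,\omega_1,\delta,k,\gamma,\Gamma$. They have no other dependence on $T$, $\Omega$ or the mesh.*

*Proof.* For $\tau\in[0,T]$ and admissible $u$, let $(r,s)$ solve (5.2) on $(0,T)$ with zero terminal values and with both right sides multiplied by $\mathbf 1_{(0,\tau)}$. Then $(r,s)$ vanishes on $[\tau,T]$, and $(P+r,Q_h+s)$ is the adjoint of $j_\tau$ on $(0,\tau)$. Define

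$$
\Phi(\tau,u)=\max_{0\le t\le T}\|r(t)\|.
$$

*Step 1: compactness.* Let $\tau_n\to\tau$ and $u_n\rightharpoonup u$. The states converge in $C([0,T];H\times H)$, so the truncated right sides converge in $L^2(0,T;V^*\times H)$. Also $(f'(y_n)-f'(y))r\to0$ in $L^2(Q)$, by dominated convergence. Applying (F3) to the difference of the two systems gives $\Phi(\tau_n,u_n)\to\Phi(\tau,u)$.

Furthermore, $j_\tau(u)\le\liminf j_{\tau_n}(u_n)$, and $j_{\tau_n}(v)\to j_\tau(v)$ for each fixed admissible $v$. Thus, if $u_n$ minimizes $j_{\tau_n}$, then $u$ minimizes $j_\tau$. Recall also that $\mathcal U_{\rm ad}$ is weakly sequentially compact.

*Step 2: a strict improvement.* Let $\mathcal T$ be the set of $\tau\in[0,T]$ for which some minimizer $u$ of $j_\tau$ has $\Phi(\tau,u)\le\rho$. For such a minimizer, (5.7) and (6.1) give $\Phi(\tau,u)<\rho$. Lemma 4.2 with zero residuals gives

$$
j_\tau(\tilde u)-j_\tau(u)\ge\frac{\sigma\alpha}4\int_0^\tau\|\tilde u-u\|^2\,\mathrm dt\qquad(\tilde u\in\mathcal U_{\rm ad}).\tag{6.6}
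$$

Hence, for $\tau\in\mathcal T$, all minimizers of $j_\tau$ coincide on $(0,\tau)$, and all of them have $\Phi<\rho$.

*Step 3: continuation.* The set $\mathcal T$ contains $0$ and is closed by Step 1. Suppose that $\tau_n\notin\mathcal T$ and $\tau_n\to\tau\in\mathcal T$. Minimizers $u_n$ of $j_{\tau_n}$ have $\Phi(\tau_n,u_n)>\rho$. By Step 1, a subsequence converges weakly to a minimizer of $j_\tau$ with $\Phi\ge\rho$. This contradicts Step 2, so $\mathcal T$ is also open in $[0,T]$.

Therefore $T\in\mathcal T$. Inequality (6.6) gives uniqueness and (6.2). Proposition 5.3 gives (6.3)–(6.5). □

The error of the original control $U$ follows from $\|\bar u-U\|\le\|\bar u-\hat U\|+\|U-\hat U\|$. Condition (6.1) restricts only the residual per unit time, since

$$
\mathcal E(t)^2\le E_0+\frac2{1-\mathrm e^{-\beta}}\sup_{|J|\le1}\int_J\eta^2\,\mathrm dt,
$$

where $J$ ranges over subintervals of $(0,T)$. With fixed constants, the accuracy required per unit time does not increase with the horizon.

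For an open set $O\subset\Omega$, a subscript $O$ denotes norms over $O$, with dual norms taken over $H_0^1(O)$. For the errors of the optimal solution, put

$$
\begin{aligned}
\mathcal N_O={}&\|e\|_{\omega,O}^2+\|r\|_{\omega,O}^2+\|e_t\|_{*,O}^2+\|r_t\|_{*,O}^2\\
&+\|d\|_O^2+\|s\|_O^2+\|d_t\|_O^2+\|s_t\|_O^2+\|\bar u-U\|_O^2.
\end{aligned}
$$

**Theorem 6.2.** *Under the hypotheses of Theorem 6.1, for every open $O\subset\Omega$ and almost every $t$,*

$$
\eta_O^2+\|U-\hat U\|_O^2\le c_1\mathcal N_O.
$$

*Conversely, for the weights $\chi$ of that theorem,*

$$
\int_0^T\chi\mathcal N_\Omega\,\mathrm dt\le c_2\Big(\mathcal E_\chi^2+\int_0^T\chi\|U-\hat U\|^2\,\mathrm dt\Big).
$$

*The constants $c_1,c_2$ depend only on the quantities listed in Theorem 6.1.*

*Proof.* Solve (2.2) and (5.2) for the four residuals, and test on $O$. The diffusion terms are bounded by

$$
D|(\nabla e,\nabla v)|\le\omega_0^{-1}\|e\|_{\omega,O}\|v\|_{\omega,O}
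$$

and its analogue for $r$. The reaction terms are bounded pointwise by multiples of $|e|+|r|$, depending only on $a$, $M$ and $\|P\|_\infty$. Finally, $|w|\le|r|/\alpha$ and $|U-\hat U|\le|U-\bar u|+|w|$. This proves the first inequality.

Solving the same equations for the time derivatives bounds $\mathcal N_\Omega$ by a multiple of $\mathcal D_s+\mathcal D_a+\eta^2+\|U-\hat U\|^2$. Now apply (6.3) and (6.4). □

## 7. Range and sharpness of the hypotheses

### 7.1. Small regularization on arbitrary horizons

We first show that the tests are stable under perturbation. Put $L_1^2=\frac12\max\{1,D^{-1}\}$.

**Lemma 7.1.** *Let $(Y,P)$ satisfy (T1) and (T2), and let $(\tilde Y,\tilde P)$ belong to another reconstruction. Set $\tilde U=\Pi(-\tilde P/\alpha)$ and $\xi=2K\|\tilde Y-Y\|+2k\delta^{-1}\|\tilde U-\hat U\|$. Suppose that*

$$
\max_t\|\tilde P-P\|\le\frac\sigma{8KL},\qquad\sup_{|J|\le1}\int_J\xi^2\,\mathrm dt\le\frac{\gamma^2}{4L_1^2}.
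$$

*Then $(\tilde Y,\tilde P)$ passes both tests with $\sigma/2,\omega,\delta/2,k,\gamma/2$ and amplification factor at most $\mathrm e^{\gamma/2}\Gamma$.*

*Proof.* The function $g$ is $2K$-Lipschitz in $P$. By (3.5), the left side of (3.2) increases by at most $\frac\sigma2\|v\|_\omega^2$. This proves (T1) with $\sigma/2$.

At points of $I(t)$ outside the new set with margin $\delta/2$, we have $|\tilde U-\hat U|>\delta/2$. By (2.4), the integral in (3.3) therefore decreases by at most

$$
\xi\|v\|_{L^4}^2\le\frac\gamma4\big(\|v\|^2+D\|\nabla v\|^2\big)+\frac{L_1^2\xi^2}\gamma\|v\|^2.
$$

So (T2) holds with $\tilde\Lambda=\Lambda-\gamma/4-L_1^2\xi^2/\gamma$. On any interval $J$, the assumption on $\xi$ gives

$$
\int_J(\gamma/2-\tilde\Lambda)\le\int_J(\gamma-\Lambda)+\gamma/4.\qquad\square
$$

**Proposition 7.2.** *Let $u_d\in W$ satisfy $u_a+\delta\le u_d\le u_b-\delta$ with $\delta>0$, $u_d(T)=0$, and $\|\partial_tu_d+D\Delta u_d\|\le C_d$ for almost every $t$. There are $\alpha_0,c_0>0$, depending only on $a,b,\varepsilon,D,|\Omega|,M,u_a,u_b,\delta,C_d$, with the following property. If $\alpha\le\alpha_0$ and*

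$$
\|y_d-y(u_d)\|+\|z_d-z(u_d)\|\le c_0\alpha^{3/4}\quad\text{for almost every }t,
$$

*then the global minimizer is unique. Moreover, every reconstruction with $(Y,P)$ sufficiently close to $(\bar y,\bar p)$ in $C([0,T];H\times H)$ passes both tests. The required distance and the test parameters are independent of $T$.*

*Proof.* Use the reconstruction $Y=y(u_d)$, $Z=z(u_d)$, $P=-\alpha u_d$, $Q_h=0$. Then $\hat U=u_d$, $E_0=0$ and $\eta=O(\alpha+c_0\alpha^{3/4})$, uniformly in $t$ and $T$.

Take $\sigma=1/2$ and $\omega\equiv\sqrt\alpha/4$. The coefficient on the left of (3.2) is at most

$$
\tfrac12\kappa\sqrt\alpha+\tfrac18+8\alpha^{3/2}\|u_d\|_\infty^2,
$$

so (T1) holds for small $\alpha$. Test (T2) holds with $k=\kappa+b$, $\Lambda=b$, $\gamma=\min\{1,b\}$ and $\Gamma=1$.

Choose $\rho=\sqrt\alpha/L$. For small $\alpha$, this equals $(D/2)^{1/2}\alpha^{3/4}$ and is at most $\sigma/(16KL)$. The constants $B,\nu,C,\beta$ stay between positive bounds independent of $\alpha$ and $T$. Hence (6.1) holds when $c_0$ and $\alpha_0$ are small, and the minimizer is unique.

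Theorem 6.1 also gives $\max_t\|\bar p-P\|\le\sigma/(16KL)$ and

$$
\sup_{|J|\le1}\int_J\big(\|\bar y-Y\|^2+\|\bar u-\hat U\|^2\big)\mathrm dt=O(\alpha^{1/2}).
$$

After decreasing $\alpha_0$, the hypotheses of Lemma 7.1 hold for $(\bar y,\bar p)$ with a margin independent of $T$. They then hold for all sufficiently close reconstructions. □

No smallness or stability of the trajectory $y(u_d)$ is required here.

### 7.2. Tracking an unstable state

Let $\Omega$ be an interval, and let $Y\in C_c^\infty(\Omega)$ equal $m$ on a subinterval. For small $D$, the lowest Dirichlet eigenvalue $-\ell$ of $-D\partial_x^2+f'(Y)$ is negative. Let $\psi>0$ be its eigenfunction, with $\|\psi\|=1$. Take $\varepsilon<b\ell$, and let $\lambda>0$ solve $(\lambda-\ell)(\lambda+b)+\varepsilon=0$. For $\vartheta\in[0,1]$, choose

$$
\begin{gathered}
Z=\varepsilon Y/b,\qquad F=-DY''+f(Y)+Z,\\
y_d=Y,\qquad z_d=z_0=Z,\qquad y_0=Y+\vartheta\psi.
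\end{gathered}
$$

Let $u_a\le0<u_b$ and $P=Q_h=0$. Then $\hat U=0$, $\eta=0$ and $E_0=\vartheta^2$. By (3.4), test (T1) holds for every $\alpha>0$, with parameters independent of $T$.

**Proposition 7.3.** *Fix $\alpha>0$.*

(i) *If $u_a<0$, Theorem 6.1 applies for all $T$ and all $\vartheta$ below a positive threshold. The threshold and the constants are independent of $T$. Nevertheless, for every large $T$, the objective is not convex on $\mathcal U_{\rm ad}$ when $\vartheta$ is sufficiently small.*

(ii) *If $u_a=0$, then for every $T$ and any choice of global minimizers,*

$$
\liminf_{\vartheta\downarrow0}\frac{\|\bar y(T)-Y\|+(\lambda+b)^{-1}\|\bar z(T)-Z\|}\vartheta\ge\mathrm e^{\lambda T}.
$$

*Proof.* For any admissible $u$, put $e=y-Y$, $d=z-Z$ and $\Xi=(e,\psi)-(d,\psi)/(\lambda+b)$. The equations give $\Xi'=\lambda\Xi+(u-N(Y,y),\psi)$. Thus

$$
\mathrm e^{-\lambda T}\Xi(T)\ge\vartheta+\int_0^T\mathrm e^{-\lambda t}\big[(u,\psi)-K\|\psi\|_\infty\|e\|^2\big]\mathrm dt.\tag{7.1}
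$$

In case (ii), $(\bar u,\psi)\ge0$. For fixed $T$, (2.3) gives $\|e\|_Q^2\le2j(\bar u)\le2j(0)=O(\vartheta^2)$. The claim follows from (7.1).

In case (i), test (T2) holds with $\delta=\min\{-u_a,u_b\}$, $k=\kappa+b$, $\Lambda=b$, $\gamma=\min\{1,b\}$ and $\Gamma=1$. This proves the first assertion.

For the second, take $\vartheta=0$, so that $j(0)=0$. Let $\varsigma=\mathrm e^{-\lambda T/2}$, and suppose that $j(\varsigma u_b)\le\varsigma j(u_b)$ for arbitrarily large $T$. By (F1), $j(u_b)=O(T)$. The state for $u=\varsigma u_b$ then satisfies $\|e\|_Q^2=O(\varsigma T)$. Identity (2.3) also gives $\|e(t)\|^2=O(\varsigma^2\mathrm e^{ct})$. Splitting the integral at $\sqrt T$, we obtain

$$
\int_0^T\mathrm e^{-\lambda t}\|e\|^2\,\mathrm dt=O\big(\varsigma^2\mathrm e^{c\sqrt T}+\varsigma T\mathrm e^{-\lambda\sqrt T}\big)=o(\varsigma).
$$

By (7.1), $\Xi(T)$ is at least a positive multiple of $\mathrm e^{\lambda T/2}$. This contradicts (F1). Hence $j(\varsigma u_b)>\varsigma j(u_b)+(1-\varsigma)j(0)$ for all large $T$. The strict inequality persists for small $\vartheta$ by continuity. □

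Part (i) shows that no criterion for convexity on $\mathcal U_{\rm ad}$ could cover the range of Theorem 6.1. Part (ii) shows that (T1) alone cannot give horizon-uniform constants, so the dependence on (T2) cannot be removed.

### 7.3. The adjoint threshold

**Proposition 7.4.** *Fix $\Omega,T,a,b,\varepsilon,D$ and $c_*>3^{-3/4}$. For all sufficiently small $\alpha$, there are data and control bounds for which the optimality system has a solution with inactive constraints and $\|p\|_\infty\le c_*\alpha^{1/4}$ that is not globally optimal.*

*Proof.* Put $h=\alpha^{-1/4}$, $x_*=3^{-1/4}$ and $\mathcal Kv(t)=\varepsilon\int_0^t\mathrm e^{-b(t-t')}v(t')\,\mathrm dt'$. Choose a cylinder $O\times J\Subset Q$ with

$$
\frac{\varepsilon^2|J|}{4b}<2c_*x_*-\frac23.
$$

Take $\psi\in C_c^\infty(Q)$ and $\xi\in C_c^\infty(O\times J)$ with values in $[0,1]$, where $\psi=1$ on $O\times J$. Set

$$
y=hx_*\psi,\quad z=\mathcal Ky,\quad p=c_*\psi/h,\quad q=0,\quad u=-p/\alpha.
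$$

Let $y_0=z_0=0$, and define $F,y_d,z_d$ by the state and adjoint equations. Let $\tilde u$ be the control producing $\tilde y=y-hx_*\xi$. Choose a box containing the values of $u$ and $\tilde u$ in its interior.

We have $e=-hx_*\xi$ and $d=\mathcal Ke$, and

$$
w=h^3x_*^3\big((1-\xi)^3-1\big)+O(h^2),\qquad N(y,\tilde y)=h^3x_*^3\xi^2(3-\xi)+O(h^2).
$$

By (4.2), as $h\to\infty$ the quantity $h^{-2}(j(\tilde u)-j(u))$ tends to

$$
\frac{x_*^2}2\big(\|\xi\|_Q^2+\|\mathcal K\xi\|_Q^2\big)+\frac{x_*^6}2\|1-(1-\xi)^3\|_Q^2-c_*x_*^3\int_Q\xi^2(3-\xi).
$$

Young's convolution inequality gives $\|\mathcal K\mathbf 1_{O\times J}\|_Q^2\le\varepsilon^2|O||J|^2/(2b)$. At $\xi=\mathbf 1_{O\times J}$, the last display is therefore at most

$$
x_*^2|O||J|\Big(\frac23+\frac{\varepsilon^2|J|}{4b}-2c_*x_*\Big)<0.
$$

It remains negative for a smooth $\xi$ sufficiently close to this indicator in $L^2(Q)$. □

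This stationary point has zero residual, so no residual bound for its distance to a global minimizer can hold. Among thresholds for $\|P\|_\infty$ that are independent of the data and the box, (3.4) thus has the optimal exponent and leading constant as $\alpha\to0$.

## 8. Conclusion

Residual estimates for FitzHugh–Nagumo control do not require a convex objective. Under a Riccati inequality, a damping estimate and an explicit residual threshold, one approximate solution certifies a unique global minimizer and bounds all five errors locally in time. The constants are uniform in the horizon whenever the test parameters and supremum-norm bounds are.

The upper bounds are not localized in space, and efficiency is proved for the exact dual norms rather than for particular flux majorants. Problems that fail (T1), including those with several global minimizers, are not covered. The practical size of the constants and the convergence of adaptive algorithms remain to be studied.

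## References

[1] Ahmad Ali, A., Deckelnick, K., & Hinze, M. (2016). Global minima for semilinear optimal control problems. Computational Optimization and Applications, 65, 261–288. arXiv:1503.07086.

[2] Allendes, A., Fuica, F., Otárola, E., & Quero, D. (2021). A posteriori error estimates for semilinear optimal control problems. ESAIM: Mathematical Modelling and Numerical Analysis, 55. arXiv:1911.09628.

[3] Asymmetric exponential turnpike behavior in nonlinear optimal control through localized boundary sensitivity. (2026). Preprint, arXiv:2612.36531.

[4] Bartels, S., Müller, R., & Ortner, C. (2011). Robust a priori and a posteriori error analysis for the approximation of Allen–Cahn and Ginzburg–Landau equations past topological changes. SIAM Journal on Numerical Analysis, 49(1), 110–134.

[5] Casas, E., Ryll, C., & Tröltzsch, F. (2015). Second order and stability analysis for optimal sparse control of the FitzHugh–Nagumo equation. SIAM Journal on Control and Optimization, 53(4), 2168–2202.

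[6] Ebenbeck, M., & Knopf, P. (2020). Optimal control theory and advanced optimality conditions for a diffuse interface model of tumor growth. ESAIM: Control, Optimisation and Calculus of Variations, 26. arXiv:1903.00333.

[7] Grüne, L., Schaller, M., & Schiela, A. (2021). Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs. ESAIM: Control, Optimisation and Calculus of Variations, 27. arXiv:2008.13001.

[8] Huang, P. C., & Song, Z. (2026). Horizon-uniform sensitivity and decay of terminal reward perturbations in discrete-time Pontryagin systems. Preprint, arXiv:2606.17762.

[9] Kammann, E., Tröltzsch, F., & Volkwein, S. (2013). A posteriori error estimation for semilinear parabolic optimal control problems with application to model reduction by POD. ESAIM: Mathematical Modelling and Numerical Analysis, 47(2), 555–581.

[10] Kessler, D., Nochetto, R. H., & Schmidt, A. (2004). A posteriori error control for the Allen–Cahn problem: circumventing Gronwall's inequality. ESAIM: Mathematical Modelling and Numerical Analysis, 38(1), 129–142.

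[11] Phuong, N. D. (2026). A posteriori reliability for FitzHugh–Nagumo optimal control. Gulf Journal of Mathematics, 24(2), 1–19. https://doi.org/10.56947/hmkdtc11

[12] Pighin, D. (2021). The turnpike property in semilinear control. ESAIM: Control, Optimisation and Calculus of Variations, 27. arXiv:2004.03269.

[13] Pighin, D. (2023). Nonuniqueness of minimizers for semilinear optimal control problems. Journal of the European Mathematical Society, 25. arXiv:2002.04485.

[14] Porretta, A., & Zuazua, E. (2013). Long time versus steady state optimal control. SIAM Journal on Control and Optimization, 51(6), 4242–4273.

[15] Rösch, A., & Wachsmuth, D. (2008). Numerical verification of optimality conditions. SIAM Journal on Control and Optimization, 47(5), 2557–2581.

[16] Zheng, D., & Mei, W. (2026). A posteriori second-order guarantees for Bolza problems via collocation. Preprint, arXiv:2604.05811.
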